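# A quadratic sample threshold for multilabel classification in low-temperature random Ising models with many predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loss of Zhu, Shen, Jiang and Wong splits multilabel classification into one binary problem per label, so the number of problems to solve is linear in the number of labels. We show that the number of observations needed can nevertheless be quadratic. The model is a conditional Ising model with $p$ labels whose interactions are linear in $q$ sub-Gaussian predictors, with independent Gaussian coefficients on the mean-field scale. Suppose that the predictors have a fixed norm $\beta>1$ and that $q\ge C\log p$. Then a classifier can approach the Bayes error from $n$ label-predictor pairs, on average over the coefficients, if and only if $n/(p^2q)\to\infty$. This holds for the Hamming loss and for similarity-weighted losses with non-vanishing diagonal and vanishing off-diagonal weights. It is unaffected by $O(p^2q)$ additional label-only observations. For isotropic predictors, the coefficients themselves can be estimated with vanishing relative error once $n/(pq)\to\infty$. Classifying the labels therefore takes at least a factor of order $p$ more data than estimating their dependence. The lower bound combines an information inequality along the gradient of the Bayes decision function with a cavity argument at the decision boundary.

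**Keywords:** Bayes rule, disorder chaos, label dependence, sample complexity, sample compression, spin glass.

## 1 Introduction

In multilabel classification, the association between two labels may change with the predictors. For example, the tags "bank" and "river" tend to occur together in travel articles and to exclude each other in financial ones. The conditional Ising model of Cheng et al. [10] describes this by making every pairwise interaction linear in the predictors. With $p$ labels and $q$ predictors, it has about $p^2q/2$ coefficients.

A classifier might hope to avoid most of them. Under the Hamming loss, the Bayes rule involves only the conditional mean of each label [12]. Zhu, Shen, Jiang and Wong [24] show that the same holds for their loss with partial credit, and they learn its $p$ decision functions separately. They observe that these functions are nonlinear in a conditional Ising model, and they test their method on such a model with independent random coefficients. How many observations does the best classifier need in a model of this kind? Each observation supplies $p$ labels, so a parameter count suggests $pq$. We show that the answer at low temperature is $p^2q$.

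The consistency theorem of [24] assumes a Lipschitz constant independent of $p$ and gives no lower bound. The closest other results concern Ising models without predictors. Learning the joint law in total variation takes order $p^2$ observations in the worst case [13], and random interactions can be recovered in polynomial time [15, 8]. For trees, accurate prediction can require less data than structure recovery [6]. None of this gives a lower bound for our problem. Without predictors, a majority vote for each label has regret $O(n^{-1/2})$ whatever $p$ is. Disorder chaos, the sensitivity of a spin glass to its couplings, was proved by Chatterjee [9] and has been used to rule out stable sampling algorithms [14]. Our bound concerns the amount of data and applies to every algorithm.

We prove three results for Gaussian coefficients on the mean-field scale, with regret averaged over the coefficients. First, for sub-Gaussian predictors of fixed norm $\beta>1$ and dimension $q\ge C\log p$, every classifier has regret bounded away from zero when the total sample size is $O(p^2q)$. This also holds for a random norm that is at least $4$ with probability at least one half. Second, for any predictor distribution, we construct a classifier that is consistent when $n/(p^2q)\to\infty$. It is not computationally efficient, but it matches the lower bound with no logarithmic gap. Third, in the fixed-norm setting of the first result, and for isotropic predictors, a moment estimator recovers the coefficients with vanishing relative error when $n/(pq)\to\infty$.

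Section 2 gives the loss and the model, and Section 3 defines the two procedures. Section 4 states the results, and Section 5 discusses examples and limitations. All proofs are in the appendix.

## 2 Classification in a random Ising model

### 2.1 Loss and regret

We observe $n$ independent copies $(X^i,Y^i)$ of $(X,Y)\in\mathbb R^q\times\{-1,1\}^p$ and $m$ further independent copies of $Y$ alone. A classifier $\hat f:\mathbb R^q\to\{-1,1\}^p$ may depend on these data, on independent randomness, and on the law of $X$.

Let $W_\pm=(w_{\pm lk})$ be nonnegative weight matrices whose columns sum to one, and put $a_{lk}=(w_{+lk}+w_{-lk})/2$. The loss of [24] is

$$\sum_{k=1}^p|\delta_k(y)|\,\mathbb I\big(\delta_k(y)\hat f_k(x)<0\big),\qquad \delta_k(y)=\sum_{l:y_l=1}w_{-lk}-\sum_{l:y_l=-1}w_{+lk}=\sum_l a_{lk}y_l .$$

Its Bayes rule is the sign of $f_k^\star(x)=\mathbb E(\delta_k(Y)\mid x)$, computed under the true model. The expected excess error per label is

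$$\operatorname{Reg}(\hat f)=\frac1p\sum_{k=1}^p\mathbb E\big(-\hat f_k(X)f^\star_k(X)\big)_+ .\tag{1}$$

We write $\operatorname{Reg}_H$ for the Hamming case $W_\pm=I$. In asymptotic statements we assume:

**(W)** As $p\to\infty$, $\min_k a_{kk}$ stays bounded away from zero and $\max_{l\ne k}a_{lk}\to0$.

### 2.2 The model

Put $N=p+1$ and $y_0=1$. For each pair $e=\{j,k\}\subset\{0,\dots,p\}$, draw $\theta_e\sim\mathcal N(0,I_q)$, independently of each other and of the predictors. Set $J_e(x)=\theta_e\cdot x$ and

$$P_\theta(y\mid x)\propto\exp\Big(N^{-1/2}\sum_{0\le j<k\le p}J_{jk}(x)\,y_jy_k\Big).\tag{2}$$

This is model (14) of [24] with linear coefficient functions, where pairs containing $0$ give the main effects. There are $d=qp(p+1)/2$ coefficients. The expectation in (1) includes $\theta$, and *consistent* means $\operatorname{Reg}(\hat f)\to0$ as $p\to\infty$. A lower bound on this average is also a lower bound on the worst case over $\theta$.

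We use two conditions on the predictors, with $K$ and $\beta$ fixed.

**(A1)** $\mathbb E\exp\{q(X\cdot v)^2/K^2\}\le2$ for every unit vector $v$.

**(A2)** Either (a) $\|X\|=\beta>1$ almost surely, or (b) $\mathbb P(\|X\|\ge4)\ge1/2$.

Below, $c$ and $C$ are positive constants depending at most on $K$ and $\beta$.

For $\sigma\in\{-1,1\}^N$ and $e=\{j,k\}$, write $\sigma_e=\sigma_j\sigma_k$. Let $G_J(\sigma)\propto\exp(N^{-1/2}\sum_eJ_e\sigma_e)$, with averages denoted by $\langle\cdot\rangle$. If $\sigma\sim G_{J(x)}$, then $(\sigma_0\sigma_k)_{k=1}^p$ has law (2). For fixed $x$, the measure $G_{J(x)}$ is the zero-field Sherrington–Kirkpatrick (SK) model at inverse temperature $b=\|x\|$. The overlap of two configurations is $R(\sigma,\tau)=\sigma\cdot\tau/N$.

For any signs $\epsilon_j$, the map $\theta_{jk}\mapsto\epsilon_j\epsilon_k\theta_{jk}$ preserves the law of $\theta$. By this *gauge symmetry*, $Y$ is uniform after averaging over $\theta$.

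## 3 Methods

### 3.1 A classifier from likelihood constraints

Let $\ell_i(\vartheta)=\log P_\vartheta(Y^i\mid X^i)$ and $\eta=(d/n)^{1/4}$. Draw $\theta'$ from the posterior of $\theta$ given the pairs, and define

$$\hat\theta=\arg\min\Big\{\|\vartheta\|:\ \ell_i(\vartheta)\ge\eta\lfloor\ell_i(\theta')/\eta\rfloor,\ i=1,\dots,n\Big\}.\tag{3}$$

The feasible set is closed and convex and contains $\theta'$, so $\hat\theta$ exists and is unique. We classify by the Bayes rule of $P_{\hat\theta}$.

### 3.2 A moment estimator of the coefficients

Suppose $\|X\|=\beta$. The number $\gamma=1-\mathbb E\langle\sigma_e\rangle^2$ depends only on $N$ and $\beta$. With $Y_0^i=1$, define

$$\tilde\theta_{jk}=\frac{q\sqrt N}{\beta^2\gamma}\cdot\frac1n\sum_{i=1}^nY^i_jY^i_kX^i.\tag{4}$$

## 4 Learning theory

### 4.1 A lower bound for every classifier

**Theorem 1.** *Assume model (2), (A1) and (A2). There are $c>0$ and $p_0$, depending only on $K$ and $\beta$, such that for all $p\ge p_0$, all $q,n,m$, and every classifier,*

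$$\operatorname{Reg}_H(\hat f)\ge c\Big(1+\frac{n+m}{n_*}\Big)^{-2},\qquad n_*=q\min\{p^2,e^{cq}\}.\tag{5}$$

*For general weights with unit column sums,*

$$\operatorname{Reg}(\hat f)\ge\big(\min_ka_{kk}\big)\operatorname{Reg}_H(\hat f)-\big(\max_{l\ne k}a_{lk}\big)^{1/2}.\tag{6}$$

The proof moves $\theta$ in the direction that changes the conditional mean of one label at the test point most quickly. It rests on three lemmas. The first is Chatterjee's estimate [9, Section 2.3], in a form that allows unequal temperatures and negative correlation. It limits what a training observation reveals about this direction.

**Lemma 1.** *Let $(J_e,J'_e)_e$ be i.i.d. centered Gaussian pairs with $\operatorname{Cov}(J_e,J'_e)=t$, where $|t|\le1/4$. Given them, draw $\sigma\sim G_J$ and $\tau\sim G_{J'}$ independently. Then $\mathbb E\exp\{NR(\sigma,\tau)^2/8\}\le2$. In particular, $\mathbb ER^2\le8/N$ and $\mathbb ER^4\le256/N^2$.*

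Fix a test point $x$ and a label $k$. At $J=J(x)$, define

$$\mu=\langle\sigma_0\sigma_k\rangle,\qquad Q=\frac2N\|\nabla_J\mu\|^2.$$

Thus $\mu$ is the Bayes decision function for the Hamming loss, and $Q$ measures its sensitivity to the couplings.

**Lemma 2.** *Assume (A1) and $1\le\|x\|\le2K$. Let $h\in\{0,1\}$ be a function of $n$ pairs and independent randomness. Then $Q\le1$, and the measure $\mathbb E[hQ^2\,\mathbb I(\mu\in\cdot)]$ has a continuous density $\nu^h$ satisfying*

$$\Big|\sqrt{\nu^h(t)}-\sqrt{\nu^h(t')}\Big|\le\frac{\Lambda_n}2|t-t'|^{1/2},\qquad\Lambda_n^2=C(1+n/n_*).\tag{7}$$

Taking $h$ to be the indicator of a positive prediction shows that a classifier cannot switch abruptly as $\mu$ crosses zero. This forces errors if there is mass at the boundary. For $h=1$ the density depends only on $N$ and $b=\|x\|$, and we call it $\nu_{N,b}$.

**Lemma 3.** *Let $\mathcal I=\{\beta\}$ with $\beta>1$, or let $\mathcal I$ be a compact subinterval of $[4,\infty)$. Then*

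$$\liminf_{N\to\infty}\ \inf_{b\in\mathcal I}\nu_{N,b}(0)>0.$$

### 4.2 The threshold for consistency

**Theorem 2.** *Assume model (2). For every predictor distribution and all weights with unit column sums, the classifier defined by (3) satisfies $\operatorname{Reg}(\hat f)\le C(p^2q/n)^{1/4}$, where $C$ is absolute.*

**Corollary 1.** *Assume model (2), (A1), (A2) and (W). Let $p\to\infty$ with $q\ge C_0\log p$, where $C_0=C_0(K,\beta)$ is sufficiently large. A consistent classifier exists if $n/(p^2q)\to\infty$, and exists only if $(n+m)/(p^2q)\to\infty$. In particular, when $m=O(n+p^2q)$, one exists if and only if $n/(p^2q)\to\infty$.*

The corollary follows directly from Theorems 1 and 2, since $n_*=p^2q$ when $e^{cq}\ge p^2$.

The restriction $\beta>1$ is sharp. If $\|X\|=\beta\le1$, then $\mathbb E\mu^2\to0$ by (9) below, and every classifier is consistent.

### 4.3 Estimation needs less data than classification

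**Theorem 3.** *Assume model (2), (A1), (A2)(a), $\mathbb EXX^\top=(\beta^2/q)I_q$, and $q\ge C_0\log p$. For large $p$, the estimator (4) satisfies*

$$\frac{\mathbb E\|\tilde\theta-\theta\|^2}{\mathbb E\|\theta\|^2}\le C\Big(\frac{pq}n+\frac1{\sqrt q}\Big).$$

Under these assumptions, suppose that $n/(pq)\to\infty$ and $n+m=O(p^2q)$. The coefficients can then be estimated with vanishing relative error, while no classifier is consistent.

## 5 Examples and limitations

The uniform law on the sphere of radius $\beta>1$ satisfies all the predictor conditions of Theorems 1 and 3. So does $X=\beta q^{-1/2}(1,\epsilon_2,\dots,\epsilon_q)$ with independent random signs, which includes an intercept. The Gaussian design $X=\beta q^{-1/2}(1,Z)$, with $Z\sim\mathcal N(0,I_{q-1})$, satisfies (A1) and (A2)(b) when $\beta>4$ and $q$ is large. The simulation weights (18) of [24] have $a_{kk}=0.8$ and $a_{lk}=0.2/(p-1)$, so they satisfy (W).

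If all interactions between labels are set to zero, the proof of Theorem 2 applies to each label separately with $d=q$, and $n/q\to\infty$ suffices. In the setting of Corollary 1, label dependence thus costs a factor $p^2$, although the loss decomposes.

Our coefficients are Gaussian and the temperature is fixed. The simulations of [24] use uniform coefficients that do not shrink with $p$, and our lower bound does not cover that scaling. We also do not determine the threshold when $q=o(\log p)$ or when $m$ greatly exceeds $n+p^2q$, nor the exact rate at which regret decays beyond the threshold.

## Appendix

Put $\lambda=\sqrt{N/2}$ and $T(\sigma)=(\sqrt2/N)(\sigma_e)_e$. Then

$$G_J(\sigma)\propto e^{\lambda J\cdot T(\sigma)},\qquad T(\sigma)\cdot T(\tau)=R(\sigma,\tau)^2-1/N,\qquad\|T\|\le1.$$

### A.1 Facts about the SK model

Write $R_{ll'}$ for the overlaps of independent draws from one Gibbs measure, and $Z_N(b)$ for the partition function. We use the following known results.

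**(F1)** [17, 20, 21] The free energy $N^{-1}\log Z_N(b)$ converges in probability to a convex differentiable function $\mathcal P(b)$, which equals $\log2+b^2/4$ for $b\le1$. For $0<\zeta\le1$ and standard normal $z$, Guerra's bound gives
$$\mathcal P(b)\le\log2+\zeta^{-1}\log\mathbb E\cosh^\zeta(bz)-b^2\zeta/4.$$

**(F2)** (Dovbysh–Sudakov; see [21].) Any limit in distribution of the arrays $(R_{ll'})_{l\ne l'}$ has the law of $(v_l\cdot v_{l'})_{l\neq l'}$, where the $v_l$ are i.i.d. from a random probability measure $\Gamma$ on the unit ball of $\ell^2$.

**(F3)** At fixed $b$, the disorder-averaged law of $|R_{12}|$ converges to the Parisi measure [2]. For $b>1$, this measure is not a point mass [23, 4].

The recent result [2] is used only for case (A2)(a).

Take $\zeta=1/b$ in (F1) and let $b\to\infty$. By convexity, for every $b$,

$$\mathcal P'(b)\le\log\mathbb Ee^{|z|}-1/4<0.771.\tag{8}$$

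We also need a standard consequence of (F1) along sequences $b_N\to b>0$. Let $H$ be the Hamiltonian with unit-variance couplings. The variable $\max|H|/N$ is bounded in $L^2$, so
$$N^{-1}\log\langle e^{\varepsilon H}\rangle\to\mathcal P(b+\varepsilon)-\mathcal P(b)$$
in probability. Chernoff's bound and differentiability then give $\mathbb E\langle|H/N-\mathcal P'(b)|\rangle\to0$.

For a bounded continuous function $F$ of the overlaps of $j$ draws, Gaussian integration by parts gives
$$\mathbb E\langle FH(\sigma^1)\rangle/N=\frac{b_N}2\,\mathbb E\Big\langle F\Big(\sum_{l\le j}R_{1l}^2-jR_{1,j+1}^2\Big)\Big\rangle.$$
Taking $F=1$ and using the symmetry of the sites,

$$\lim\mathbb E\langle\sigma_e\rangle^2=\lim\mathbb E\langle R_{12}^2\rangle=u:=1-2\mathcal P'(b)/b.\tag{9}$$

For general $F$, it follows that every limiting array satisfies the Ghirlanda–Guerra identities

$$\mathbb E\big[R_{1,j+1}^2\mid(R_{ll'})_{l,l'\le j}\big]=\frac1j\Big(u+\sum_{l=2}^jR_{1l}^2\Big).\tag{10}$$

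### A.2 Proof of Lemma 1

Keep the variances fixed and let the covariance be $st$, for $0\le s\le1$. Let $F=\exp\{aNR(\sigma,\tau)^2\}$ with $a\ge0$, and let $\sigma',\tau'$ be further independent draws from $G_J,G_{J'}$. Gaussian interpolation gives

$$\frac{d}{ds}\mathbb E\langle F\rangle=\frac{tN}2\,\mathbb E\big\langle F\,[R(\sigma,\tau)^2-R(\sigma',\tau)^2-R(\sigma,\tau')^2+R(\sigma',\tau')^2]\big\rangle.$$

The four squared overlaps have the same law, and $F$ is an increasing function of the first. By the rearrangement inequality, the product of $F$ with each of them has expectation between $0$ and $\mathbb E\langle FR(\sigma,\tau)^2\rangle$. Hence the derivative is at most $|t|N\,\mathbb E\langle FR(\sigma,\tau)^2\rangle$.

With $a(s)=1/8+(1-s)|t|$, the quantity $\mathbb E\langle e^{a(s)NR^2}\rangle$ is therefore nonincreasing in $s$. At $s=0$, the two configurations are independent and uniform by gauge symmetry. The quantity is then at most $(1-2a(0))^{-1/2}\le2$. ∎

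### A.3 Proof of Lemma 2

The argument is a version of the van Trees inequality [16], with the direction chosen along the gradient as in Malliavin calculus.

Let $b=\|x\|$, $f=\sigma_0\sigma_k$, $\bar T=T-\langle T\rangle$ and $U=\langle(f-\mu)T\rangle$. Differentiation gives

$$\nabla_J\mu=\lambda U,\qquad\nabla_JU=\lambda\langle(f-\mu)\bar T\bar T^\top\rangle.$$

Since $\langle|f-\mu|\rangle\le1$, we have $Q=\|U\|^2\le1$.

Define a vector field on the coefficient space by $\psi_e(\theta)=U_e\,x/(\lambda b^2)$. On functions of $J(x)$, the derivative along it is $\partial_\psi=\lambda^{-1}U\cdot\nabla_J$. As $|f-\mu|\le2$ and $\|\bar T\|\le2$,

$$\partial_\psi\mu=Q,\qquad|\partial_\psi Q|=2\big|\langle(f-\mu)(U\cdot\bar T)^2\rangle\big|\le16Q,\qquad|\operatorname{div}\psi|=\big|\langle(f-\mu)\|\bar T\|^2\rangle\big|\le8.$$

Also $|\theta\cdot\psi|\le\max_\sigma|J\cdot T(\sigma)|/(\lambda b^2)$. The maximum is over $2^N$ centered Gaussians of variance at most $b^2$, so $\mathbb E(\theta\cdot\psi)^2\le C$.

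Write $\tau^i=(1,Y^i)$. The score along $\psi$ is

$$S=\partial_\psi\sum_i\ell_i(\theta)=b^{-2}\sum_i(x\cdot X^i)\;U\cdot\big\{T(\tau^i)-\mathbb E[T(\tau^i)\mid\theta,X^i]\big\}.$$

Given $\theta$, its terms are independent and centered. For any $\tau$, Cauchy–Schwarz gives

$$(U\cdot T(\tau))^2=\big\langle(f-\mu)R(\sigma,\tau)^2\big\rangle^2\le\langle R(\sigma,\tau)^4\rangle.$$

This expression is even in $\tau$, so we may treat $\tau^i$ as a draw from $G_{J(X^i)}$. Given $X^i$, the couplings $J_e(x)$ and $J_e(X^i)$ have covariance $x\cdot X^i$. By Lemma 1,

$$\mathbb ES^2\le n\,\mathbb E\Big[(x\cdot X)^2\Big\{\frac{256}{N^2}+\mathbb I(|x\cdot X|>1/4)\Big\}\Big]\le\frac{Cn}q\big(N^{-2}+e^{-cq}\big).$$

The last step applies (A1) to $V=q(x\cdot X)^2/(K^2b^2)$, for which $\mathbb EV\le1$ and $\mathbb E[V\,\mathbb I(V>v)]\le2e^{-v/2}$.

Let $\varphi\in C_c^1(\mathbb R)$. For fixed data, multiply $\varphi(\mu)Q\psi$ by the prior density and the likelihood. The resulting vector field has Gaussian decay, so its divergence integrates to zero over $\theta$. Multiplying by $h$ and integrating over the data gives

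$$\mathbb E[h\varphi'(\mu)Q^2]=-\mathbb E\big[h\varphi(\mu)\{\partial_\psi Q+Q(\operatorname{div}\psi-\theta\cdot\psi+S)\}\big].$$

Let $\pi$ be the measure in the lemma. The bounds above and Cauchy–Schwarz imply
$$\Big|\int\varphi'\,d\pi\Big|\le\Lambda_n\|\varphi\|_{L^2(\pi)}.$$

We finish as in Huber's characterization of finite Fisher information [18]. By the Riesz theorem, the distributional derivative of $\pi$ is $s\pi$ for some $s$ with $\|s\|_{L^2(\pi)}\le\Lambda_n$. This derivative is a finite measure, so $\pi$ has a density $\nu^h$. Then $(\nu^h)'=s\nu^h$ is integrable, so $\nu^h$ may be taken absolutely continuous. For $\varepsilon>0$, the derivative of $\sqrt{\nu^h+\varepsilon}$ has $L^2(\mathbb R)$ norm at most $\Lambda_n/2$. Integrating and letting $\varepsilon\to0$ proves (7). ∎

### A.4 Proof of Lemma 3

Suppose that $\nu_{N,b_N}(0)\to0$ along a subsequence with $b_N\in\mathcal I$ and $b_N\to b$. By (7) with $n=0$, for every $\varepsilon>0$,

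$$\limsup_N\mathbb E[Q^2\,\mathbb I(|\mu|<\varepsilon)]\le C\varepsilon^2.\tag{11}$$

We will pass to a limit in which this expectation is at least of order $\varepsilon$.

*Step 1: the cavity limit.* Remove spins $0$ and $k$. The remaining spins $\rho$ form an SK model whose inverse temperature tends to $b$. Denote its averages by $\langle\cdot\rangle_-$. Along a further subsequence, its overlap array converges to an array with the representation (F2), and this limit satisfies (10).

Define
$$\xi(\rho)=N^{-1/2}\sum_{j\ne0,k}J_{0j}\rho_j,\qquad \xi'(\rho)=N^{-1/2}\sum_{j\ne0,k}J_{kj}\rho_j,$$
and put $A=\sinh\xi\sinh\xi'$ and $B=\cosh\xi\cosh\xi'\ge1$.

In the full system, $Q=\langle(f^1-\mu)(f^2-\mu)R_{12}^2\rangle$, where superscripts index independent draws. Deleting $J_{0k}$ changes Gibbs probabilities by a factor of at most $e^{2|J_{0k}|/\sqrt N}$. Removing two spins changes overlaps by $O(1/N)$. Summing over the two removed spins therefore gives

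$$\mu=\frac{\langle A\rangle_-}{\langle B\rangle_-}+o_P(1),\qquad Q=\frac{\langle(A^1-\mu B^1)(A^2-\mu B^2)R_{12}^2\rangle_-}{\langle B\rangle_-^2}+o_P(1).$$

Let $g(v)=\sum_ig_iv_i$ and $g'(v)=\sum_ig'_iv_i$, with independent standard normal coefficients that are independent of $\Gamma$. Set $\omega(v)=e^{b^2(1-\|v\|^2)}$ and

$$A_\infty=\omega\sinh(bg)\sinh(bg'),\qquad B_\infty=\omega\cosh(bg)\cosh(bg').$$

We claim that $(\mu,Q)$ converges in distribution to

$$\mu_\infty=\frac{\int A_\infty\,d\Gamma}{\int B_\infty\,d\Gamma},\qquad Q_\infty=\frac{\sum_{i,j}\big(\int(A_\infty-\mu_\infty B_\infty)v_iv_j\,d\Gamma\big)^2}{\big(\int B_\infty\,d\Gamma\big)^2}.\tag{12}$$

It suffices to prove joint convergence of the averages of $A$, $B$, $A^1A^2R_{12}^2$, $A^1B^2R_{12}^2$ and $B^1B^2R_{12}^2$. First truncate $\xi$ and $\xi'$ at $\pm M$. The five averages are then bounded, and their joint moments are expectations of continuous functions of $b_N$ and finitely many overlaps. These moments converge to those obtained from the fields

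$$b\big\{g(v)+\sqrt{1-\|v\|^2}\,z\big\},\qquad b\big\{g'(v)+\sqrt{1-\|v\|^2}\,z'\big\},$$

with $(v,z,z')\sim\Gamma\otimes\mathcal N(0,I_2)$, because these fields have the limiting covariances. Each field is Gaussian with bounded variance, so the truncation error tends to zero in $L^1$ as $M\to\infty$, uniformly in $N$. Integrating out $z$ and $z'$ produces $\omega$, which proves the claim.

By (11) and the portmanteau theorem,

$$\mathbb E[Q_\infty^2\,\mathbb I(|\mu_\infty|<\varepsilon)]\le C\varepsilon^2.\tag{13}$$

*Step 2: with positive probability, $\Gamma$ is not supported on a line through the origin.* A related dichotomy for stochastically stable overlap structures appears in [1].

Suppose the contrary. Then $R_{14}^2R_{23}^2=R_{24}^2R_{13}^2$ almost surely. Condition on the overlaps of the first three draws, and apply (10) with $j=3$ to each side. This gives

$$(R_{23}^2-R_{13}^2)(u+R_{12}^2)=0.$$

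If $u>0$, then $R_{23}^2=R_{13}^2$, and exchangeability gives $R_{12}^2=R_{13}^2$. Now (10) with $j=2$ yields $R_{12}^2=u$. The same conclusion is immediate if $u=0$. Hence $|R_{12}|=r:=\sqrt u$ almost surely.

Consider first $\mathcal I=\{\beta\}$. The law of $\rho$ in the full system has density at most $e^{2|J_{0k}|/\sqrt N}B(\rho)$ with respect to the cavity measure. The product of two such bounds has bounded expectation over the removed couplings, uniformly in $\rho^1,\rho^2$. Thus $|R_{12}|\to r$ in probability in the full system as well. That system has inverse temperature exactly $\beta$, so this contradicts (F3).

Now let $b\ge4$. We derive the replica-symmetric equation, following the idea of [22]. By (8) and (9),

$$b(1-r^2)/2=\mathcal P'(b)<0.771.\tag{14}$$

Hence $r>0.783$ and $b^2r>12.5$. Collinearity gives $\|v_1\|^2=|R_{12}R_{13}/R_{23}|=r$. So $\Gamma$ is supported on a pair $\pm v^\circ$ with $\|v^\circ\|^2=r$, and
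$$\mu_\infty=\tanh(bg(v^\circ))\tanh(bg'(v^\circ)).$$
Applying (9) to the full system gives $\mathbb E\mu_\infty^2=r^2$. Therefore $1-r=\mathbb E\operatorname{sech}^2(b\sqrt r\,z)$.

Using $\int\operatorname{sech}^2s\,ds=2$ and $\int s^2\operatorname{sech}^2s\,ds=\pi^2/6$, we obtain

$$\frac{b(1-r^2)}2=\frac{1+r}{2\sqrt r}\int\operatorname{sech}^2(s)\,\frac{e^{-s^2/(2b^2r)}}{\sqrt{2\pi}}\,ds\ \ge\ \sqrt{\frac2\pi}\Big(1-\frac{\pi^2}{24b^2r}\Big)>0.771.$$

This contradicts (14).

*Step 3: rotating the two fields.* For $\alpha\in[0,2\pi]$, let

$$g_\alpha=g\cos\alpha+g'\sin\alpha,\qquad g'_\alpha=g'\cos\alpha-g\sin\alpha.$$

Define $A_\alpha,\mu_\alpha,Q_\alpha$ from these fields as in (12). For each $\alpha$, the pair $(\mu_\alpha,Q_\alpha)$ has the law of $(\mu_\infty,Q_\infty)$. Almost surely, $e^{C(|g|+|g'|)}$ is $\Gamma$-integrable for every $C$, so $\mu_\alpha$ and $Q_\alpha$ are continuously differentiable in $\alpha$. Since $\mu_{\pi/2}=-\mu_0$, there is an angle $\alpha_0$ with $\mu_{\alpha_0}=0$.

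Fix a $\Gamma$ that is not supported on a line through the origin. We claim that $Q_{\alpha_0}>0$ almost surely.

If $Q_{\alpha_0}=0$, then by (12) the function $A_{\alpha_0}$ is orthogonal in $L^2(\Gamma)$ to every product of coordinates $v_iv_j$. The series for $g$ and $g'$ converge in $L^4(\Gamma)$, almost surely along a subsequence. Hence $g_\alpha g'_\alpha$ lies in the closed span of these products for all $\alpha$ at once. It follows that

$$\int\omega\;g_{\alpha_0}\sinh(bg_{\alpha_0})\;g'_{\alpha_0}\sinh(bg'_{\alpha_0})\,d\Gamma=0.$$

The integrand is nonnegative, so $g_{\alpha_0}g'_{\alpha_0}=0$ $\Gamma$-almost everywhere.

Put $\chi=g+\mathrm ig'$. Since $2g_\alpha g'_\alpha=\operatorname{Im}(e^{-2\mathrm i\alpha}\chi^2)$, the product $\chi(v)^2\,\overline{\chi(v')}^{\,2}$ must be real for $\Gamma^{\otimes2}$-almost every $(v,v')$. This event does not involve $\alpha_0$. Linearly independent pairs have positive $\Gamma^{\otimes2}$-measure, and for each such pair $(\chi(v),\chi(v'))$ has a density on $\mathbb C^2$. By Fubini's theorem, the event has probability zero. This proves the claim.

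When $Q_{\alpha_0}>0$, the Lipschitz continuity of $\mu_\alpha$ and the continuity of $Q_\alpha$ give

$$\liminf_{\varepsilon\to0}\frac1\varepsilon\int_0^{2\pi}Q_\alpha^2\,\mathbb I(|\mu_\alpha|<\varepsilon)\,d\alpha>0.$$

By Step 2, this happens with positive probability. Fatou's lemma then gives
$$\liminf_{\varepsilon\to0}\varepsilon^{-1}\,\mathbb E[Q_\infty^2\,\mathbb I(|\mu_\infty|<\varepsilon)]>0,$$
which contradicts (13). ∎

### A.5 Proof of Theorem 1

Revealing the predictors of the label-only observations can only help, so we may assume that there are $n+m$ pairs. Let $\mathcal I=\{\beta\}$ in case (a) and $\mathcal I=[4,2K]$ in case (b). By (A1), $\mathbb E\|X\|^2\le K^2$. Hence $\mathcal I\subset[1,2K]$ and $\mathbb P(\|X\|\in\mathcal I)\ge1/4$. By Lemma 3, $\nu_{N,b}(0)\ge c_0>0$ for all $b\in\mathcal I$ and all large $N$.

Fix $k$ and $x$ with $b=\|x\|\in\mathcal I$. Let $\nu^\pm$ be the densities of Lemma 2 for $h=\mathbb I(\hat f_k(x)=\pm1)$, and write $\Lambda=\Lambda_{n+m}$. Since $\nu^++\nu^-=\nu_{N,b}$, one of the two is at least $c_0/2$ at zero. By (7), that density is at least $c_0/8$ on $[-\varepsilon,\varepsilon]$, where $\varepsilon=c_0/(2\Lambda^2)$. As $Q\le1$,

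$$\mathbb E\big(-\hat f_k(x)\mu\big)_+\ge\int_{-\infty}^0|t|\,\nu^+(t)\,dt+\int_0^\infty t\,\nu^-(t)\,dt\ge\frac{c_0\varepsilon^2}{16}=\frac{c_0^3}{64\Lambda^4}.$$

Averaging over $x$ and $k$ proves (5).

For (6), the variable $Y$ is uniform after averaging over $\theta$. Jensen's inequality gives

$$\mathbb E|f_k^\star-a_{kk}\mu|^2\le\mathbb E\Big(\sum_{l\ne k}a_{lk}Y_l\Big)^2=\sum_{l\ne k}a_{lk}^2\le\max_{l\ne k}a_{lk}.$$

The positive part is 1-Lipschitz, so (6) follows. ∎

### A.6 Proof of Theorem 2

We first control the log-likelihoods on the sample. We then pass to new observations by sample compression [19], as used for convex programs in [7] and for noiseless multiclass learning in [11]. Since $\operatorname{Reg}\le1$, we may assume that $\eta$ is below a small absolute constant. In particular, $n\ge2d$.

The matrix $F_i=-\nabla^2\ell_i(\theta)$ is the Fisher information at $X^i$ and does not depend on $Y^i$. The negative log posterior has Hessian $I+\sum_jF_j$. By the Brascamp–Lieb variance inequality [5],

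$$\operatorname{Var}(\ell_i(\theta)\mid\text{data})\le\mathbb E\Big[\nabla\ell_i^\top\Big(I+\sum_jF_j\Big)^{-1}\nabla\ell_i\ \Big|\ \text{data}\Big].$$

Given $\theta$ and the predictors, $\nabla\ell_i\nabla\ell_i^\top$ has mean $F_i$. Hence $\Delta_i=\ell_i(\theta')-\ell_i(\theta)$ satisfies

$$\sum_i\mathbb E\Delta_i^2\le2\,\mathbb E\operatorname{tr}\Big[\Big(I+\sum_jF_j\Big)^{-1}\sum_iF_i\Big]\le2d.$$

By Markov's inequality, the event $\mathcal E=\{\sum_i\Delta_i^2\le\eta^3n\}$ has probability at least $1-2\eta$. On $\mathcal E$, at most $\eta n$ indices have $|\Delta_i|>\eta$. Also on $\mathcal E$, the integers $o_i=\lfloor\ell_i(\theta')/\eta\rfloor-\lfloor\ell_i(\theta)/\eta\rfloor$ satisfy
$$\sum_i|o_i|\le n+\sum_i|\Delta_i|/\eta\le2n.$$

The constraint sets in (3) and the open ball of radius $\|\hat\theta\|$ about the origin have empty intersection. By Helly's theorem, some $d+1$ of these sets already have empty intersection. The ball must be among them, because (3) is feasible. Thus $d$ of the constraints determine $\hat\theta$.

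For an index set $\mathcal S$ of size $d$ and $o\in\mathbb Z^{\mathcal S}$, let $\vartheta_{\mathcal S,o}$ be the point of least norm satisfying

$$\ell_i(\vartheta)\ge\eta\big(\lfloor\ell_i(\theta)/\eta\rfloor+o_i\big),\qquad i\in\mathcal S,$$

or zero if there is none. On $\mathcal E$, the estimator $\hat\theta$ is one of these points with $\|o\|_1\le2n$. The number of such choices is at most
$$\binom nd2^d\binom{2n+d}d\le(7n/d)^{2d}.$$
Given $\theta$, each $\vartheta_{\mathcal S,o}$ depends only on the observations in $\mathcal S$.

Say that $(x,y)$ *violates* $\vartheta$ if $P_\vartheta(y\mid x)<e^{-2\eta}P_\theta(y\mid x)$. An observation with $|\Delta_i|\le\eta$ does not violate $\hat\theta$. On $\mathcal E$, the fraction of violations among the $n-d$ observations outside $\mathcal S$ is therefore at most $2\eta$.

By Hoeffding's inequality and a union bound, every candidate has violation probability at most its empirical fraction plus $\eta$, except with probability

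$$(7n/d)^{2d}e^{-\eta^2n}=\exp\big[d\{2\log(7\eta^{-4})-\eta^{-2}\}\big]\le\eta.$$

So, with probability at least $1-3\eta$, a new pair violates $\hat\theta$ with probability at most $3\eta$. In that case

$$\mathbb E_X\,d_{TV}\big(P_\theta(\cdot\mid X),P_{\hat\theta}(\cdot\mid X)\big)=\mathbb E_{X,Y}\Big(1-\frac{P_{\hat\theta}(Y\mid X)}{P_\theta(Y\mid X)}\Big)_+\le5\eta.$$

The expected total variation distance is thus at most $8\eta$. Since $|\delta_k|\le1$, the regret of the plug-in rule is at most $16\eta$. ∎

### A.7 Proof of Theorem 3

Consider two SK models at inverse temperature $\beta$ whose couplings have covariance $t$, and put $\Psi(t)=\mathbb E[\langle\sigma_e\rangle_J\langle\sigma_e\rangle_{J'}]$. The Hermite expansion gives $\Psi(t)=\sum_{j\ge0}\kappa_jt^j$ with $\kappa_j\ge0$ and $\Psi(\beta^2)\le1$.

By gauge symmetry, $\kappa_0=0$ and $\mathbb E\,\partial\langle\sigma_e\rangle/\partial J_{e'}=0$ for $e'\ne e$. For $e'=e$, this expectation equals $\gamma/\sqrt N$. Thus $\kappa_1=\gamma^2/N$.

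By the symmetry of the sites, $\Psi(t)=(N\,\mathbb ER^2-1)/(N-1)$. Lemma 1 gives $\Psi(1/4)\le C/N$. Since the coefficients are nonnegative, $|\Psi(t)-\kappa_1t|$ is at most $Ct^2/N$ for $|t|\le1/4$, and at most $1$ for all $|t|\le\beta^2$.

Let $M_e=n^{-1}\sum_iY^i_jY^i_kX^i$ and $t=X^1\cdot X^2$. Isotropy gives $\mathbb Et^2=\beta^4/q$. Condition (A1) gives $\mathbb E|t|^3\le Cq^{-3/2}$ and $\mathbb P(|t|>1/4)\le2e^{-cq}$. Therefore

$$\mathbb E\|M_e\|^2=\frac{\beta^2}n+\Big(1-\frac1n\Big)\mathbb E[t\Psi(t)]\le\frac{\beta^2}n+\frac{\gamma^2\beta^4}{Nq}+\frac C{Nq^{3/2}}+Ce^{-cq}.$$

Gaussian integration by parts gives $\mathbb E(\theta_e\cdot M_e)=\beta^2\gamma/\sqrt N$. By (9) and convexity, $\gamma\to2\mathcal P'(\beta)/\beta\ge1/\beta$. Expanding the squared error of (4), the leading terms cancel and leave

$$\frac1q\,\mathbb E\|\tilde\theta_e-\theta_e\|^2\le C\Big(\frac{Nq}n+\frac1{\sqrt q}+Nqe^{-cq}\Big).$$

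The last term is $O(q^{-1/2})$ when $q\ge C_0\log p$ and $C_0$ is large. Summing over $e$ completes the proof. ∎
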